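# STABILITY UNDER BOOTSTRAPPING IN BATCH RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithmic stability has been proposed as a capacity-free account of overfitting in batch reinforcement learning. We examine how far this account extends when stability of the regression step is all that is known. Suppose that each of $N$ epochs refits the same $n$ transitions, using a regressor whose predictions move by at most $\beta$ when one example is replaced. With exact targets, we construct a $1/n$-stable regressor that has a constant generalisation gap after two epochs. With Gaussian target noise of scale $\sigma$ and discount $\gamma$, the gap is $O(\beta+\Lambda\sqrt{N/n})$, where $\Lambda=\gamma n\beta/(\sigma\sqrt{2\pi})$. It is $O(\beta/(1-\Lambda))$ when $\Lambda<1$. Our main result is a matching lower bound of order $\min\{1,\Lambda\sqrt{N/n}\}$ against every scheme that perturbs targets independently by at most $\sigma$ on average. This bound uses purpose-built regressors, and holds for large $n$ and $\Lambda$ when $N\ge3\log n$, $\beta\ge1/n$ and $\sigma\le\gamma/8$. We also obtain a stability bound free of the dimension and the target period for linear partially fitted expected SARSA with noisy targets, clipped errors and Euclidean projection.

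## 1 INTRODUCTION

A fitted temporal difference (TD) method solves a sequence of regression problems on one dataset, and each solution supplies the labels of the next problem. *Stability and Generalisation in Batch RL* (henceforth SGB) bounds the overfitting of a linear method of this kind through algorithmic stability. It concludes that learning in few iterations protects against overfitting in RL, as it does in supervised learning.

The attraction of stability is that it needs no restriction on the model class. The natural strengthening of SGB would therefore discard linearity and show that fitted evaluation inherits the stability of its regression step. The obstacle is that replacing one transition moves the target network, and so changes *every* label in the following epoch. This work asks: *how much stability survives bootstrapping?*

With exact targets, none need survive, even for two epochs. Random perturbation of the targets restores a guarantee, which is governed by the gain
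$$\Lambda=\frac{\gamma n\beta}{\sigma\sqrt{2\pi}}. \tag{1}$$
Consider Gaussian noise and $\beta=\kappa/n$, with $\kappa,\gamma,\sigma$ fixed. If $\Lambda<1$, the worst-case gap stays $O(1/n)$ for ever. If $\Lambda>1$, it grows as $\Lambda^N/n$ until it reaches order $n^{-1/2}$.

Our main theorem identifies the subsequent growth, up to absolute constants. When $n$ and $\Lambda$ exceed an absolute constant, $N\ge3\log n$, $\beta\ge1/n$ and $\sigma\le\gamma/8$, the worst-case gap has order
$$\min\Big\{1,\ \frac{\gamma\beta\sqrt{nN}}{\sigma}\Big\}.$$
No other independent noise, rounding or quantisation of the same size improves this order.

## 2 RELATED WORK

SGB adapts the analysis of Hardt et al. (2016), which rests on the uniform stability of Bousquet & Elisseeff (2002). Zhang et al. (2022) study the tightness of that analysis in supervised learning, and Fellows et al. (2023) study the convergence of partial fitting. Guarantees for fitted iteration with general function classes typically use either fresh data in each epoch or uniform convergence over all possible targets (Munos & Szepesvári, 2008; Duan et al., 2021). Haußmann et al. (2026, Appendix G) give a recent account of this distinction. We know of no earlier bounds for a reused batch that assume only a stable regression step.

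The closest ideas come from adaptive data analysis (Dwork et al., 2015). Nissim et al. (2018) show that post hoc generalisation does not compose, and Steinke & Zakynthinou (2020) note that loss stability is not preserved by post-processing. Theorem 1 borrows from that literature the device of hiding the sample in an output. Harutyunyan et al. (2021) add noise to the predictions of a stable learner to obtain information bounds. Our Lemma 1 combines this idea with Gaussian composition, in the style of joint differential privacy (Kearns et al., 2014). The first bound of Theorem 2 is a coupling in the manner of Dobrushin (1968).

The lower bound is the main new argument. An unrestricted analyst can overfit by aggregating many weak correlations (Dwork et al., 2015; Blum & Hardt, 2015). That attack is not directly available here, because every step, including the aggregation, must be stable, and because epochs communicate only through noisy labels. We meet these constraints using random Fourier features (Rahimi & Recht, 2007), coding by expanding maps (Chen & Wornell, 1998), and real error-correcting codes (Candès & Tao, 2005).

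## 3 PRELIMINARIES

We write $x=(s,a)$ for a state-action pair and $z=(x,r,s')$ for a transition, with $|r|\le1$ and $\gamma\in(0,1)$. Value estimates $f$ take values in $[-1,1]$. The empirical backup and the loss are
$$\hat{\mathcal T}f(z)=r+\gamma\sum_{a'}\pi(a'|s')f(s',a'),\qquad l(f,z)=\big(f(x)-\hat{\mathcal T}f(z)\big)^2 .$$
Thus $0\le l\le9$ and $|l(f,z)-l(f',z)|\le12\|f-f'\|_\infty$. Clipping to $[-\Gamma,\Gamma]$ is written $\operatorname{clip}_\Gamma$, and $\operatorname{clip}=\operatorname{clip}_1$. We set $\operatorname{sgn}0=1$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

### 3.1 BATCH RL

The dataset $D=(z_1,\dots,z_n)$ is i.i.d. A *regressor* is a deterministic map from lists of $n$ labelled examples $(x_i,y_i)$ to value estimates.

A *$\sigma$-channel* is a Markov kernel that sends each real $y$ to some $\tilde y$ with $\mathbb E|\tilde y-y|\le\sigma$. Examples include the identity, sufficiently fine rounding, and the *Gaussian channel* $\tilde y\sim\mathcal N(y,\sigma^2)$.

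---
**Algorithm 1** Fitted Evaluation with Perturbed Targets

**Input:** dataset $D$, regressors $F_1,\dots,F_N$, a channel

1. Set $f_0=0$.
2. For each epoch $k=1,\dots,N$:
   - obtain each $y_i$ by passing $\hat{\mathcal T}f_{k-1}(z_i)$ independently through the channel;
   - set $f_k=F_k\big((x_1,y_1),\dots,(x_n,y_n)\big)$.
3. Return $f_N$.
---

### 3.2 ALGORITHMIC STABILITY

**Definition 1** *A regressor is $\beta$-stable if replacing one labelled example in any list changes its output by at most $\beta$ in supremum norm.*

Let $\mathcal R$ and $\mathcal R_{emp}$ be the population and empirical means of the loss. The generalisation gap is
$$\mathcal G=\mathbb E\big[\mathcal R(f_N)-\mathcal R_{emp}(f_N)\big].$$
For a given channel, $\mathcal G^*$ denotes the supremum of $|\mathcal G|$ over MDPs, policies, data distributions and $\beta$-stable $F_1,\dots,F_N$.

Following Hardt et al. (2016), an algorithm $\mathcal A$ is *$\epsilon$-uniformly stable* if
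$$|\mathbb E\,l(\mathcal A(D),z)-\mathbb E\,l(\mathcal A(D'),z)|\le\epsilon$$
for all $z$ and all $D,D'$ that differ in one transition. Exchanging a training point with a test point then gives $|\mathcal G|\le\epsilon$.

## 4 STABILITY AND GENERALISATION UNDER BOOTSTRAPPING

We begin by showing that the targets must be perturbed. We then bound the gap under Gaussian perturbation, apply the bound to the algorithm of SGB, and give matching lower bounds. All proofs are in the appendix.

### 4.1 FITTED EVALUATION WITH EXACT TARGETS DOES NOT INHERIT STABILITY

**Theorem 1** *For every $n\ge4$ and $\gamma\in(0,1)$, there are a finite MDP, sampled from its stationary distribution, and a $1/n$-stable regressor with the following properties. Use this regressor in every epoch, with exact targets.*

1. *With probability at least $7/8$, every $N\ge2$ has $\mathcal R_{emp}(f_N)\le1/(4n^2)$ and $\mathcal R(f_N)\ge1/200$.*
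2. *If each epoch instead uses a fresh batch, then $\|f_N-Q^\pi\|_\infty\le1/(2n)$ with probability at least $1-Nn^{-n/2}$.*

The first epoch records the dataset in its predictions at amplitude $1/n$. This record affects all $n$ labels, so the second epoch can act on it at constant amplitude while remaining stable. Predictions need only $O(\log n)$ bits of precision.

### 4.2 FITTED EVALUATION WITH GAUSSIAN TARGETS IS UNIFORMLY STABLE

To cover partial fitting, we allow a learner to retain state between epochs.

**Definition 2** *A fitted learner draws a seed that fixes indices $i_1,\dots,i_T$. It receives labels*
$$y_t=\hat{\mathcal T}\bar f_t(z_{i_t})+\sigma\xi_t,$$
*where the $\xi_t$ are independent standard Gaussians. Each value estimate $\bar f_t$ is determined by the seed, $x_1,\dots,x_n$ and $y_1,\dots,y_{t-1}$. The output is $\bar f_{T+1}$.*

*The learner has frozen-label sensitivity $\beta$ if, for each $i$, there is a function $\beta_i$ of the seed with $\mathbb E\beta_i\le\beta$ and the following property. Changing $x_i$ and the labels with $i_t=i$, while holding all other labels fixed, moves each $\bar f_t$ by at most $\beta_i$ in supremum norm.*

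This is a supervised learning condition, since it ignores the feedback into the other labels.

**Lemma 1** *A fitted learner with frozen-label sensitivity $\beta$ is $\epsilon$-uniformly stable, with*
$$\epsilon\le12\beta+\frac{9\gamma\beta\sqrt T}{2\sigma}.$$

**Theorem 2** *With $\beta$-stable regressors and the Gaussian channel, Algorithm 1 is $\epsilon$-uniformly stable, with*
$$\epsilon\le12\min\Big\{\beta\sum_{k=0}^{N-1}\Lambda^k,\ \ \beta+\Lambda\sqrt{N/n}\Big\}. \tag{2}$$

The gain has a direct interpretation. When two runs are optimally coupled, each differing label produces at most $\Lambda$ differing labels in the next epoch, on average. The proofs also apply unchanged to the greedy backup used in control.

### 4.3 NOISY LINEAR PARTIALLY FITTED EXPECTED SARSA IS UNIFORMLY STABLE

Consider the algorithm of SGB with Gaussian targets and clipped TD errors. Take $\|\phi\|_2\le1$, $w_0=0$ and independent uniform indices, and update
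$$w_t=w_{t-1}+\alpha_t\,\phi(x_{i_t})\operatorname{clip}_\Gamma\!\big(y_t-\phi(x_{i_t})^\top w_{t-1}\big). \tag{3}$$
After every $K$ updates, project $w$ onto the Euclidean unit ball and copy it to the target network. Stop after $T=NK$ updates.

**Theorem 3** *For every dimension, every $K$ and all step sizes $\alpha_t\in[0,2]$, this algorithm is $\epsilon$-uniformly stable, with*
$$\epsilon\le\frac\Gamma n\Big(24+\frac{9\gamma\sqrt T}{\sigma}\Big)\sum_{t=1}^T\alpha_t. \tag{4}$$
*Conversely, let $\gamma\ge1/2$, $\sigma=K=1$ and $\alpha_t=\alpha\in[n^{-2},10^{-5}]$. There are one-dimensional features and a time $T=\Theta(\alpha^{-1}\log\alpha^{-1})$ at which, for $\Gamma=2+2\sqrt{\log T}$, every valid $\epsilon$ is at least $c\sqrt{T/\log T}/n$. In this case (4) is tight to a factor $O(\log^2T)$.*

For $\alpha_t\le a/t$, the time-dependent term of SGB grows as $T^{q/(q+1)}/n$, where $q=(1+\gamma)\phi_{max}^2a$. It also carries factors polynomial in the dimension and exponential in $K$. For the modified algorithm, (4) removes both factors and gives the exponent $1/2$, up to a logarithm, for every $a$. It remains polynomial for constant step sizes.

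### 4.4 THE UPPER BOUNDS ARE TIGHT

The first term of (2) has the correct base, so the threshold at $\Lambda=1$ is exact.

**Theorem 4** *Fix $\gamma,\sigma,\kappa$, let $\beta=\kappa/n$, and suppose that $\Lambda>1$. For the Gaussian channel, all large $n$ and all $N\ge1$,*
$$\mathcal G^*\ge c'\min\{\Lambda^N/n,\ n^{-1/2}\},$$
*where $c'>0$ depends only on $\gamma,\sigma,\kappa$.*

Our main result concerns the second term.

**Theorem 5** *There are absolute constants $c,C>0$ such that the following holds. Suppose that $n\ge C$, $N\ge3\log n$, $\beta\ge1/n$, $0<\sigma\le\gamma/8$ and $\Lambda\ge C$. Then, for every $\sigma$-channel,*
$$\mathcal G^*\ge c\min\{1,\ \Lambda\sqrt{N/n}\}. \tag{5}$$
*The MDP used has one action and zero rewards, mixes in two steps, and is sampled from its stationary distribution.*

These assumptions imply $\beta\le\Lambda/n$. Hence (2), together with $\mathcal G^*\le9$, shows that the Gaussian channel attains (5) up to an absolute constant.

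The proof uses the target network as a memory for a vector $\theta\in\mathbb R^m$, where $m$ is as large as order $\Lambda^2$. Each epoch reads $\theta$ from the noisy labels, rotates and expands it, and writes $m$ new statistics of the dataset into its low-order digits. A Hadamard rotation spreads the influence of each label over all coordinates, which permits $m$ of order $\Lambda^2$ rather than $\Lambda$. After $\log n$ expansions, a stored digit is insensitive to any single current label. The last regressor can then aggregate order $mN$ statistics and still be stable.

**The cost of reusing a batch.** Suppose that regressors with stability $\kappa/n'$ are available at every sample size $n'$. Giving each epoch its own $n/N$ transitions yields a gap of $O(\kappa N/n)$, measured on the last fold. In the regime of Theorem 5, with $\kappa,\gamma,\sigma$ fixed and $N\le n$, reuse guarantees only the square root of this rate. Stability alone therefore cannot match sample splitting.

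**Limitations.** The regressors in Theorems 1, 4 and 5 are purpose-built. In the last two they vary with the epoch, and in Theorem 5 they also depend on the channel. These theorems limit what can be deduced from stability, and do not show that familiar regressors overfit at these rates. Theorem 3 concerns a modification of SGB's algorithm, and its lower bound is on uniform stability rather than on the gap.

## 5 CONCLUSIONS

A stable regression step and a small number of epochs do not ensure generalisation in batch RL. Gaussian target noise restores a capacity-free guarantee, which is optimal among independent perturbations in the regime of Theorem 5. We have not determined the long-run rate for $1\le\Lambda<C$, or the rate during the first $3\log n$ epochs once the gap exceeds order $n^{-1/2}$.

## A PROOF OF THEOREM 1

The states are $0,\dots,4n^2-1$, and $x$ moves to $x+1$ cyclically. There is one action and all rewards are zero, so $Q^\pi=0$. States are sampled uniformly.

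Choose a prime $q\in[16n^4,32n^4]$. There are at most $(4n^2)^n$ nonempty sets $E$ of at most $n$ states, and at least $(4n^2)^{n+1}$ polynomials over $\mathbb F_q$ of degree at most $n/2$. Assign distinct polynomials $P_E$ to these sets and to $\emptyset$, with $P_\emptyset=0$. Reading their values in $\{0,\dots,q-1\}$, put $c_E=P_E/(2nq)$. Then $0\le c_E<1/(2n)$, and two distinct $c_E$ agree on at most $n/2$ states.

For a list $S$, let $E(S)$ be its set of states. Let $\nu_E(S)$ count the $x\in E$ for which $(x,\gamma c_E(x+1))$ occurs in $S$. Let $w_E$ indicate the even states outside $E\cup(E+1)$. Define
$$F(S)(x)=c_{E(S)}(x)+\max_E\frac{(\nu_E(S)-n/2)_+}{2n}\,w_E(x).$$
Replacing one example changes each of the two terms by at most $1/(2n)$, so $F$ is $1/n$-stable. Moreover, if the labels are $\gamma c_{E'}(x_i+1)$, then $\nu_E\le n/2$ for every $E\ne E'$.

*Reused batch.* With probability at least $7/8$, the training states are distinct. Call their set $E$. The first labels are zero, so $f_1=c_E$. The second list has $\nu_E=n$, so $f_2=c_E+w_E/4$. Since $w_E$ vanishes on $E+1$, the labels never change again, and $f_N=f_2$ for all $N\ge2$.

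Every training TD error is at most $1/(2n)$ in magnitude. The states with $w_E=1$ have probability at least $1/2-1/(2n)\ge3/8$, and their TD error is at least $1/4-1/(2n)\ge1/8$. Hence $\mathcal R(f_N)\ge3/512>1/200$.

*Fresh batches.* Suppose that $f_{k-1}=c_E$. Then $f_k=c_{E(S)}$ unless more than half of the new batch lies in $E$. That event has probability at most $2^n(4n)^{-n/2}=n^{-n/2}$. A union bound over epochs finishes the proof. ∎

## B PROOFS OF LEMMA 1 AND THEOREM 2

**Lemma 1.** Let $D,D'$ differ at index $i$. Condition on the seed and on the $\xi_t$ with $i_t=i$, and write $Y=(y_t)_{i_t\ne i}$. By induction on $t$, in either run $\bar f_t$ is a function of the entries of $Y$ before time $t$.

For equal $Y$, the two runs give the learner inputs that differ only in $x_i$ and in the labels of $i$. Thus $\|\bar f_t-\bar f'_t\|_\infty\le\beta_i$ for all $t$.

Given its predecessors, each entry of $Y$ is therefore Gaussian with variance $\sigma^2$ in both runs, and the two means differ by at most $\gamma\beta_i$. The chain rule bounds the Kullback–Leibler divergence between the two laws of $Y$ by $T\gamma^2\beta_i^2/(2\sigma^2)$. Pinsker's inequality then bounds their total variation distance by $\gamma\beta_i\sqrt T/(2\sigma)$.

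Changing the law of $Y$ changes the expected loss by at most $9$ times this distance. Changing the output at fixed $Y$ costs at most $12\beta_i$. Averaging over the conditioning gives the claim. ∎

**Theorem 2.** Algorithm 1 is a fitted learner with $T=nN$ and $\beta_i=\beta$. Lemma 1 gives the second bound, since $\frac92\sqrt{2\pi}<12$.

For the first bound, let $h_k$ count the labelled examples that differ between the two runs in epoch $k$, with $h_0=0$. Then $\|f_k-f_k'\|_\infty\le\beta h_k$. Gaussians of variance $\sigma^2$ whose means differ by $\Delta$ are within $|\Delta|/(\sigma\sqrt{2\pi})$ in total variation. Coupling the labels maximally, and independently across examples, gives $\mathbb Eh_{k+1}\le1+\Lambda\,\mathbb Eh_k$. The expected losses differ by at most $12\beta\,\mathbb Eh_N$. ∎

## C PROOF OF THEOREM 3

*Upper bound.* For a common example and label, (3) multiplies the difference of two iterates by $I-\alpha_t\vartheta\phi\phi^\top$ for some $\vartheta\in[0,1]$. This map is nonexpansive, as is the projection. An update with $i_t=i$ increases the distance by at most $2\Gamma\alpha_t$. We may therefore take $\beta_i=2\Gamma\sum_{t:i_t=i}\alpha_t$, and Lemma 1 gives (4).

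*Lower bound.* Let every transition lead from a state with feature $1/4$ to one with feature $1/(2\gamma)$. Put $h=\lceil5n\sqrt\alpha\rceil$ and $p=h/n$, so that $5\sqrt\alpha\le p\le6\sqrt\alpha\le1/32$. In $D_\pm$, exactly $h$ rewards equal $\pm1$ and the rest are zero. Let $b=1+\alpha/16$, and let $T$ be least with $pb^T\ge1/8$. Then $pb^T\le1/7$ and $T=\Theta(\alpha^{-1}\log\alpha^{-1})$.

Without clipping or projection, the run on $D_+$ obeys $w_t=bw_{t-1}+\frac\alpha4(r_{i_t}+\xi_t)$. Hence
$$w_t=4p(b^t-1)+b^tM_t,\qquad M_t=\frac\alpha4\sum_{j\le t}b^{-j}(r_{i_j}-p+\xi_j).$$
The martingale $M_t$ has variance at most $\alpha^2/(8(b^2-1))\le\alpha$. By Kolmogorov's inequality, $\max_t|M_t|\le p$ except with probability $1/25$. Also, $\max_t|\xi_t|\le2\sqrt{\log T}$ except with probability $2/T\le1/25$.

On these two events $|w_t|\le5/7$, neither clipping nor projection acts, and $w_T\ge3pb^T-4p\ge1/4$. The actual algorithm always has $w_T\ge-1$, so its output satisfies $\mathbb Ew_T\ge1/8$.

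The output on $D_-$ has the law of $-w_T$. A test transition with reward $1$ has loss $(1+w/4)^2$, so its expected losses under $D_+$ and $D_-$ differ by $\mathbb Ew_T$. Changing the $h$ rewards one at a time gives
$$\epsilon\ge\frac1{8h}\ge\frac1{48n\sqrt\alpha}\ge\frac cn\sqrt{\frac T{\log T}}.\qquad∎$$

## D THE PAIR CHAIN AND THE PROOF OF THEOREM 4

Fix positive integers $m,M$. A random *symbol* $u$ consists of the following independent uniform variables: a sign $\chi(u)$ and, for each $k\ge1$,

- a sign $s_k(u)$ and a group $\iota_k(u)\in\{1,\dots,m\}$;
- a block $j_k(u)\in\{1,\dots,M\}$, a frequency $\omega_k(u)\in[-1,1]$ and a phase $b_k(u)\in[0,2\pi)$.

A state is a pair of symbols $(u,v)$. It moves to $(v,v')$, where $v'$ is a fresh symbol, with reward zero. The product law is stationary and is reached in two steps. Training states $x_i=(u_i,v_i)$ are drawn from it.

Our value estimates depend only on the first symbol of a state. The target of example $i$ is therefore $\gamma f(v_i)$, and the regressor observes $v_i$.

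**Lemma 2** *Suppose that the output is $f(u)=A\chi(u)\sqrt{2-\Psi(u)}$, with $A$ constant and $|\Psi|\le1$. Suppose that $\Psi(u)$ does not depend on $\chi(u)$, and changes sign when all $s_k(u)$ are flipped. If the function $\Psi$ is computed without reading any $\chi$ or any $s_k(v_i)$, then*
$$\mathcal G=A^2\,\mathbb E\,\frac1n\sum_i\Psi(u_i).$$

*Proof.* The loss at $(u,v)$ is
$$A^2(2-\Psi(u))+\gamma^2A^2(2-\Psi(v))-2\gamma f(u)f(v).$$
By flipping signs, $f(u)f(v)$ and $\Psi(v)$ have mean zero at both training and test states. So does $\Psi(u)$ at a test state. ∎

**Proof of Theorem 4.** Constants in this proof may depend on $\gamma,\sigma,\kappa$. Epoch $1$ computes $\theta_1=\frac\beta2\sum_is_1(u_i)$, and each later epoch computes $\theta_k=\frac\beta2\sum_i\operatorname{sgn}y_i$. Epoch $k<N$ outputs the constant $\operatorname{clip}\theta_k$. Epoch $N$ outputs the function of Lemma 2, with $A=1/2$ and $\Psi(u)=s_1(u)\operatorname{clip}\theta_N$. All these regressors are $\beta$-stable.

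Given the past, $\theta_{k+1}$ has mean $\psi(\theta_k)$, where
$$\psi(\theta)=\tfrac\kappa2\big(2\Phi(\gamma\operatorname{clip}(\theta)/\sigma)-1\big)$$
and $\Phi$ is the normal distribution function. Its deviation from this mean has $L^4$ norm at most $C/\sqrt n$. We have $|\psi(\theta)|\le\Lambda|\theta|$ and $|\psi(\theta)-\Lambda\theta|\le C|\theta|^3$. The first inequality gives $\|\theta_k\|_{L^4}\le C\Lambda^k/\sqrt n$.

Let $Z=n^{-1/2}\sum_is_1(u_i)$, so that $\mathbb E[Z\theta_1]=\kappa/(2\sqrt n)$. By Hölder's inequality,
$$\mathbb E[Z\theta_{k+1}]\ge\Lambda\,\mathbb E[Z\theta_k]-C\Lambda^{3k}n^{-3/2}.$$
Iterating this, and using $|\theta-\operatorname{clip}\theta|\le|\theta|^3$ and Lemma 2, gives
$$\mathcal G=\frac{\mathbb E[Z\operatorname{clip}\theta_N]}{4\sqrt n}\ge\frac{\Lambda^{N-1}}{4n}\Big(\frac\kappa2-\frac{C\Lambda^{2N}}n\Big).$$
This is at least $\beta\Lambda^{N-1}/16$ whenever $\Lambda^{2N}\le\kappa n/(4C)$. For larger $N$, output zero in the initial epochs, and then run the construction for the largest admissible number of epochs. ∎

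## E PROOF OF THEOREM 5

We use the pair chain with $m$ a power of two and $M=Lm$, where $L$ is the constant of Lemma 4. Put
$$B=\lfloor n/(2M)\rfloor,\qquad\tau=\sqrt{m/n}.$$
Our parameters will ensure $B\ge1$, and hence $1/B\le4L\tau^2$. The range $R\ge1$ is chosen in Section E.3.

### E.1 SENDING ONE NUMBER THROUGH THE LABELS

Let $\varphi$ be a uniform phase, and let $y$ be the channel's output on $8\sigma\cos\varphi$. Given $\varphi$, Markov's inequality shows that the sign is altered with probability at most $1/(8|\cos\varphi|)$. Therefore
$$c_0:=\mathbb E[\operatorname{sgn}(y)\cos\varphi]\ge2/\pi-1/4>1/3.$$
For a block of $B$ triples $(\omega_i,b_i,y_i)$, define on $I=[-R-3,R+3]$
$$\Xi(\lambda)=\frac1{c_0B}\sum_i\operatorname{sgn}(y_i)\cos(\omega_i\lambda+b_i),\qquad W=(\Xi-1/2)_+ .$$
Write $\operatorname{sinc}\lambda=\sin\lambda/\lambda$. The block is *locked onto* $t\in[-R,R]$ if $|\Xi(\lambda)-\operatorname{sinc}(\lambda-t)|\le1/6$ throughout $I$. In that case $W$ vanishes outside $[t-3,t+3]$ and is at least $1/6$ on $[t-1,t+1]$, so $\int_IW\ge1/3$. The *estimate* of a locked block is
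$$\hat t=\int_I\lambda W(\lambda)\,d\lambda\Big/\int_IW(\lambda)\,d\lambda.$$

**Lemma 3**

*(a) If two locked blocks differ, as multisets, in $h\le B/24$ entries, then their estimates differ by at most $Ch/B$.*

*(b) Fix $|t|\le R$. Draw the $\omega_i,b_i$ independently and uniformly, and pass each $8\sigma\cos(\omega_it+b_i)$ through the channel to obtain $y_i$. The block is locked onto $t$ except with probability $CRe^{-cB}$. There is a centred variable $\tilde e$, with $|\tilde e|\le3$ and sub-Gaussian norm at most $C/\sqrt B$, that equals $\hat t-t$ on this event.*

*Proof.* (a) Let the blocks be locked onto $t$ and $t'$. We have $\|\Xi-\Xi'\|_\infty\le6h/B\le1/4$. Thus $\Xi'(t)\ge5/6-1/4>1/2$, which forces $|t-t'|\le3$. Both supports and both estimates then lie in an interval of length $9$. The claim follows from
$$\hat t-\hat t'=\frac{\int(\lambda-\hat t')(W-W')\,d\lambda}{\int W\,d\lambda}.$$

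(b) The phases $\varphi_i=\omega_it+b_i$, taken modulo $2\pi$, are uniform. The pairs $(\varphi_i,y_i)$ are independent of the frequencies, and
$$\Xi(t+\lambda)=\frac1{c_0B}\sum_i\operatorname{sgn}(y_i)\cos(\varphi_i+\omega_i\lambda).$$
The symmetry $\varphi\mapsto-\varphi$ gives $\mathbb E[\operatorname{sgn}(y)\sin\varphi]=0$, so $\mathbb E\,\Xi(t+\lambda)=\mathbb E\cos(\omega\lambda)=\operatorname{sinc}\lambda$. Each $\Xi(\lambda)$ is an average of independent terms bounded by $3$, and $\Xi$ is $3$-Lipschitz. Hoeffding's inequality on a grid of spacing $1/48$ gives the locking probability.

Define
$$\tilde e=\frac{\int_{-3}^3\lambda W(t+\lambda)\,d\lambda}{\max\{1/3,\ \int_{-3}^3W(t+\lambda)\,d\lambda\}}.$$
Then $|\tilde e|\le3$, and $\tilde e=\hat t-t$ when the block is locked onto $t$. Negating all frequencies at fixed $(\varphi_i,y_i)$ negates $\tilde e$, so it is centred. Since sinc is even,
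$$|\tilde e|\le9\int_{-3}^3|\Xi(t+\lambda)-\operatorname{sinc}\lambda|\,d\lambda .$$
Hoeffding's inequality and the triangle inequality for the sub-Gaussian norm finish the proof. ∎

### E.2 SENDING A VECTOR

Replacing a whole block can move its estimate arbitrarily far. We control this with parity checks.

**Lemma 4** *There is an absolute integer $L$ such that, for every power of two $m$, some $Lm\times m$ matrix $G$ with entries $\pm m^{-1/2}$ has the following properties. Its first $m$ rows form an orthogonal matrix $U$. The projection $P$ onto the orthogonal complement of its range satisfies $\|Pv\|_2\ge\|v\|_2/2$ whenever $v$ has at most $m$ nonzero entries.*

*Proof.* Take $U$ to be a normalised Hadamard matrix, and fill the remaining rows with independent normalised signs. With probability at least $1-2e^{-t^2}$, the singular values of a $p\times m$ matrix of independent signs lie within $C(\sqrt m+t)$ of $\sqrt p$ (Vershynin, 2018, Theorem 4.6.1).

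Apply this with $t^2=m\log(eL)+3$ to the random part, and to each of its at most $(eL)^m$ submatrices with $m$ rows. With positive probability, the least singular value of $G$ is at least $\sqrt{L-1}-C\sqrt{\log L}$, while any $m$ rows of $G$ have operator norm at most $1+C\sqrt{\log L}$.

For large $L$, every $w$ in the range of $G$ therefore satisfies $\|w_J\|_2\le\|w\|_2/2$ whenever $|J|\le m$. If $v$ is supported on $J$ and $w=v-Pv$, then $\|w\|_2^2=\langle v,w_J\rangle\le\|v\|_2\|w\|_2/2$. Thus $\|w\|_2\le\|v\|_2/2$, and the claim follows. ∎

Given $n$ quadruples $(j_i,\omega_i,b_i,y_i)$, form block $j$ from the first $B$ entries with $j_i=j$. Call the list *good* if all $M$ blocks are full and locked, and their vector of estimates $\hat t$ satisfies $\|P\hat t\|_\infty\le1$. Put $c_1=1/(192L)$.

**Lemma 5**

*(a) If two good lists differ in $h\le c_1n$ entries, then $\|\hat t-\hat t'\|_1\le C\tau^2h$.*

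*(b) Fix $\theta$ with $\|\theta\|_2\le R$. Draw the $j_i,\omega_i,b_i$ independently and uniformly, and pass each $8\sigma\cos(\omega_i(G\theta)_{j_i}+b_i)$ through the channel. There is a random vector $e$, with $|e_j|\le3$ and $\mathbb Ee_j^2\le C_e^2\tau^2$ for an absolute $C_e$, such that, except with probability $CMRe^{-cB}$, the list is good and $\hat t=G\theta+e$.*

*Proof.* (a) Suppose that $d_j$ and $d'_j$ of the changed entries carry block label $j$ in the two lists. Both versions of block $j$ contain the first $(B-\max(d_j,d_j'))_+$ unchanged entries with that label. They therefore differ in $h_j$ entries, where $\sum_jh_j\le2h$.

Put $\Delta=\hat t-\hat t'$, $h'=48h/B$ and $J=\{j:h_j>B/24\}$. Then $|J|\le h'\le m$. For $j\notin J$, Lemma 3(a) gives $|\Delta_j|\le Ch_j/B\le C$. Hence
$$\|\Delta_{J^c}\|_1\le Ch',\qquad\|\Delta_{J^c}\|_2\le C\sqrt{h'}.$$
Goodness gives $\|P\Delta\|_2^2=\langle\Delta,P\Delta\rangle\le2\|\Delta\|_1$. By Lemma 4,
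$$\|\Delta_J\|_2\le2\|P\Delta_J\|_2\le2\sqrt{2\|\Delta\|_1}+C\sqrt{h'}.$$
Consequently
$$\|\Delta\|_1\le\sqrt{h'}\,\|\Delta_J\|_2+Ch'\le C\sqrt{h'\|\Delta\|_1}+Ch'.$$
Solving this inequality gives $\|\Delta\|_1\le Ch'\le C\tau^2h$.

(b) The rows of $G$ are unit vectors, so $\|G\theta\|_\infty\le R$. By Chernoff's bound, all blocks are full except with probability $Me^{-B/4}$. Condition on block labels for which they are full.

The blocks are now independent, and Lemma 3(b) applies to each. The rows of $P$ have norm at most one, so each $(P\tilde e)_j$ has sub-Gaussian norm at most $C/\sqrt B$. Except with the stated probability, every block $j$ is therefore locked onto $(G\theta)_j$, and $\|P\hat t\|_\infty=\|P\tilde e\|_\infty\le1$. Set $e=\tilde e$ on this event and $e=0$ otherwise. ∎

### E.3 THE REGRESSORS

Put $g=12C_e+13$. We next choose a small absolute constant $c_2$, and finally a large constant $C$ for the statement of the theorem. Let
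$$H=\big\lfloor\min\{N,c_2n\}/2\big\rfloor\ge\log n,$$
and let $m$ be the largest power of two not exceeding $c_2\min\{\Lambda^2,n/H\}$. This last quantity is at least one. Set
$$\eta=g\tau,\qquad R=8\sqrt m\,g^{2H},\qquad\delta=\tau\sqrt H.$$
These choices give
$$B\ge\frac H{4Lc_2},\qquad c\min\{1,\Lambda\sqrt{N/n}\}\le\delta\le1. \tag{6}$$

The first $N-2H$ regressors output zero. Number the remaining epochs $k=1,\dots,2H$, and fix phase vectors $\zeta_k\in[0,2\pi)^m$, to be chosen later.

In epoch $1$, regard every list as good and set $p_1=0$. In epoch $k\ge2$, form the quadruples $(j_{k-1}(v_i),\omega_{k-1}(v_i),b_{k-1}(v_i),y_i)$. If they are good, set $p_k=g(\hat t_1,\dots,\hat t_m)$. On a good list, compute for each $j\le m$
$$Z_{kj}=\tau\sum_{i:\,\iota_k(u_i)=j}s_k(u_i),\qquad\theta_{kj}=p_{kj}+\eta\operatorname{clip}(Z_{kj})\cos(p_{kj}/\eta+\zeta_{kj}). \tag{7}$$
For $k<2H$, output
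$$f_k(u)=\frac{8\sigma}\gamma\cos\big(\omega_k(u)(G\theta_k)_{j_k(u)}+b_k(u)\big). \tag{8}$$
In the last epoch, put $a=1/20$ and compute, for $k\le H$,
$$\tilde\theta_k=(gU)^{k-2H}\theta_{2H},\qquad a_{kj}=\frac a{\sqrt H}\sin(\tilde\theta_{kj}/\eta+\zeta_{kj}).$$
Then output
$$f_{2H}(u)=c_1\chi(u)\sqrt{2-\Psi(u)},\qquad\Psi(u)=\sin\Big(\sum_{k\le H}a_{k,\iota_k(u)}\,s_k(u)\Big). \tag{9}$$
All these outputs lie in $[-1,1]$.

### E.4 THE REGRESSORS ARE $\beta$-STABLE

Consider two good lists that differ in $h$ examples. We show that their outputs differ by at most $\beta h$. By (1), the amplitude in (8) is at most $4n\beta/\Lambda$.

Suppose first that $h>c_1n$. Two outputs of the form (8) differ by at most $8n\beta/\Lambda\le\beta h$, for large $\Lambda$. Two outputs of the form (9) differ by at most $c_1\le\beta h$, since $\beta\ge1/n$.

Now suppose that $h\le c_1n$. The map (7) is $2$-Lipschitz in $p_{kj}$ and $\eta$-Lipschitz in $Z_{kj}$, and $\|Z_k-Z_k'\|_1\le2\tau h$. Lemma 5(a) therefore gives $\|\theta_k-\theta_k'\|_1\le C\tau^2h$. The entries of $G$ have magnitude $m^{-1/2}$, so the outputs (8) differ by at most
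$$\frac{4n\beta}\Lambda\cdot\frac{C\tau^2h}{\sqrt m}=\frac{4C\sqrt m}\Lambda\,\beta h\le\beta h,$$
for small $c_2$. The outputs (9) differ by at most
$$\sqrt H\,g^{-H}\,\|\theta_{2H}-\theta'_{2H}\|_2/\eta\le C\delta g^{-H}h\le Ch/n^2\le\beta h.$$
Here we used $g>e^2$, $H\ge\log n$ and large $n$.

Extend each regressor to all lists by the formula of McShane (1934):
$$\bar F_k(S)(u)=\operatorname{clip}\ \inf_{S'\text{ good}}\big\{F_k(S')(u)+\beta\,\mathrm{dist}(S,S')\big\},$$
where $\mathrm{dist}$ counts differing examples. The extension is $\beta$-stable and agrees with $F_k$ on good lists. As a partial infimum of a Borel function it is universally measurable, so all expectations are defined.

### E.5 THE GAP

*An idealised run.* The vector $\theta_k$ is computed without reading $j_k(v_i),\omega_k(v_i),b_k(v_i)$. Provided that $\|\theta_k\|_2\le R$, Lemma 5(b) thus applies, conditionally on the past, to the labels generated by (8). Let $e_k$ consist of the first $m$ coordinates of its error vector. Define the idealised run by always setting
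$$p_{k+1}=g(U\theta_k+e_k),$$
and then applying (7)–(9).

In this run $\|\theta_1\|_2\le g\sqrt m$ and $\|\theta_{k+1}\|_2\le g\|\theta_k\|_2+4g\sqrt m$. Hence $\|\theta_k\|_2\le8\sqrt m\,g^k\le R$ throughout. The actual and idealised runs coincide except with probability
$$2H\cdot CMRe^{-cB}\le e^{C(H+\log n)-cB}\le1/n,$$
by (6) and for small $c_2$. Their gaps differ by at most $18/n$, for every choice of the phases $\zeta$. We analyse the idealised run, with these phases drawn independently and uniformly.

*Each epoch records its statistics.* We have $\mathbb EZ_{kj}^2=1$ and $\mathbb EZ_{kj}^4\le3+m/n\le4$. The inequality $z\operatorname{clip}z\ge z^2-\frac4{27}z^4$ gives $\mathbb E[Z_{kj}\operatorname{clip}Z_{kj}]\ge11/27$.

The phase $\varphi=p_{kj}/\eta+\zeta_{kj}$ is uniform modulo $2\pi$ and independent of $Z_{kj}$. The function
$$Q\mapsto\mathbb E_\varphi\sin(\varphi+Q\cos\varphi)=\mathbb E_\varphi[\cos\varphi\,\sin(Q\cos\varphi)]$$
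is odd, and is at least $5Q/12$ on $[0,1]$. Therefore
$$\mathbb E\big[Z_{kj}\sin(\theta_{kj}/\eta+\zeta_{kj})\big]\ge\frac5{12}\cdot\frac{11}{27}>\frac16.$$

*Later epochs preserve the record.* The increment $d_k=\theta_{k+1}-gU\theta_k$ satisfies $(\mathbb E\|d_k\|_2^2)^{1/2}\le(C_e+1)\eta\sqrt m$. Since $\tilde\theta_k-\theta_k=\sum_{i=k}^{2H-1}(gU)^{k-i-1}d_i$,
$$\big(\mathbb E\|\tilde\theta_k-\theta_k\|_2^2\big)^{1/2}\le\frac{(C_e+1)\eta\sqrt m}{g-1}=\frac{\eta\sqrt m}{12}.$$
The Cauchy–Schwarz inequality now gives, for each $k\le H$,
$$\mathbb E\sum_ja_{kj}Z_{kj}\ge\frac a{\sqrt H}\Big(\frac m6-\frac m{12}\Big)=\frac{am}{12\sqrt H}. \tag{10}$$

*The last epoch aggregates the records.* Let $\mathcal F$ be generated by the sums $Z_{kj}$ and by all underlying randomness other than the signs $s_k(u_i)$. Those signs enter the computation only through the sums, so the $a_{kj}$ are $\mathcal F$-measurable.

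Fix $i$. Given $\mathcal F$, the signs $s_1(u_i),\dots,s_H(u_i)$ are independent. By exchangeability, the conditional mean $\mu_{ki}$ of $s_k(u_i)$ is the average sign in its group. That group has size $\nu\sim1+\mathrm{Bin}(n-1,1/m)$, so
$$\mathbb E\mu_{ki}^4\le3\,\mathbb E\nu^{-2}\le6\,\mathbb E\frac1{\nu(\nu+1)}\le6\tau^4.$$
Write $a_k=a_{k,\iota_k(u_i)}$ and $D_i=\sum_k|a_k\mu_{ki}|$. Then $\sum_ka_k^2\le a^2$ and $\|D_i\|_{L^4}\le2a\delta$.

For independent signs with mean vector $\mu$, let $\Theta(\mu)=\mathbb E\sin(\sum_ka_ks_k)$, with the $a_k$ held fixed. Then $\Theta(0)=0$ and
$$\partial_k\Theta=\sin(a_k)\ \mathbb E\cos\Big(\sum_{k'\ne k}a_{k'}s_{k'}\Big).$$
On the segment from $0$ to $(\mu_{ki})_k$, the sum inside the cosine has second moment at most $a^2+D_i^2$. Using $1-\cos y\le y^2/2$ and $|y-\sin y|\le|y|^3/6$, we obtain $|\partial_k\Theta-a_k|\le|a_k|(a^2+D_i^2)$ on that segment. Integrating along it gives
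$$\mathbb E[\Psi(u_i)\mid\mathcal F]\ge\sum_ka_k\mu_{ki}-D_i(a^2+D_i^2).$$

The $\mu_{ki}$ within group $j$ sum to $Z_{kj}/\tau$. Averaging over $i$, and using (10) and $\delta\le1$,
$$\mathbb E\,\frac1n\sum_i\Psi(u_i)\ge\frac1{n\tau}\,\mathbb E\sum_{k\le H}\sum_ja_{kj}Z_{kj}-10a^3\delta\ge\Big(\frac a{12}-10a^3\Big)\delta\ge\frac\delta{400}.$$

By Lemma 2, some fixed choice of $\zeta$ gives an idealised gap of at least $c_1^2\delta/400$. The corresponding deterministic regressors have $\mathcal G\ge c_1^2\delta/400-18/n$. Since $\delta\ge n^{-1/2}$, this is at least $c_1^2\delta/800$ for large $n$. The lower bound on $\delta$ in (6) now gives (5). ∎
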